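\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{U-Statistics of Every Order under Linked Sampling:\\ Hoeffding's Inequality and Where It Breaks Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks how much variance a $U$-statistic of order $k$ is guaranteed to remove from its kernel when linked observations may be arbitrarily dependent and $k$ grows with the sample size $n$. If each observation has fewer than $D$ links, the Hoeffding terms that involve at least $d$ observations have variance at most $(6Dk/n)^d$ times the average variance of the kernel. This gives a linear representation and a normal approximation even when almost every tuple contains linked observations. Once $k$ is comparable to $n/D$, the geometry of the links matters. The worst-case variance ratio is computed exactly for clustered samples and $m$-dependent sequences. For a square two-way clustered array with $k/\sqrt n\to c$, it tends to the one-way value $1-e^{-c}$ if $c<2\log2$ and to one if $c>2\log2$, so that it jumps from $3/4$ to $1$. For $m$-dependent fields in the plane, it stays away from one when $k/n$ is below the critical probability of site percolation and tends to one when $k/n$ is above it.
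\end{abstract}

\section{Introduction}

Many estimators in econometrics and machine learning average a base procedure over subsamples. Subsampled random forests are the leading example, e.g., \citet{MH16,WA18}. Such an estimator is a $U$-statistic whose order $k$ grows with $n$, as in \citet{Frees89}. For i.i.d.\ data, the case for averaging rests on an inequality of \citet{Hoeffding48}: whatever the kernel, the variance of the $U$-statistic is at most $k/n$ times that of the kernel. Economic data are often clustered or spatially dependent, and it is then unclear what replaces the factor $k/n$, or whether any factor below one is available.

\citet{Tsyawo26} provides a natural setting for this question. That paper treats clustered and $m$-dependent samples through one link relation, which records the pairs of observations that may be dependent. Tuples without a linked pair are called generic and receive a Hoeffding decomposition, while the remaining collision tuples are counted and discarded. The order is fixed, and the remainder bounds use only the number of links. If every observation has $\Delta$ links, however, a random $k$-tuple contains about $\Delta k^2/(2n)$ linked pairs on average. Collisions therefore stop being rare when $k$ reaches $\sqrt{n/\Delta}$. The approach taken here keeps every tuple and decomposes its kernel over the connected components of the tuple. It shows that the number of links controls the statistic until $k$ reaches $n/\Delta$. At that scale, designs with comparable numbers of links behave very differently.

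For independent observations, \citet{PCM19} proves normal approximations for growing orders, and \citet{RS24} gives order-explicit linearisation bounds in high dimensions. \citet{MA25} uses dependency graphs for incomplete $U$-statistics of growing order, with a graph that describes the overlap of subsamples. For dependent observations, \citet{Sen63}, \citet{Janson23} and \citet{Tsyawo26} keep the order fixed. Concentration bounds under a dependency graph are given by \citet{Janson04} for sums and by \citet{ZLWW19} for functions with bounded differences. These do not compare a $U$-statistic with its kernel. The worst case of that comparison under a given link relation does not appear to have been studied.

There are three main results. First, for every link relation and every order, the Hoeffding expansion decays geometrically at a rate that is optimal up to an absolute constant. This extends the linear representation of \citet{Tsyawo26} from fixed $k$ to all $k$. Second, the worst-case variance ratio is identified: to first order in $k/n$ for every link relation, and exactly for clustered samples and $m$-dependent sequences. Third, two other common designs have sharp thresholds beyond which averaging guarantees no asymptotic reduction in variance. The threshold is $k=(2\log2)\sqrt n$ for two-way clustering, and it is the percolation threshold for planar $m$-dependent fields.

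Section~\ref{sec:order} gives the expansion and the normal approximation. Section~\ref{sec:worst} studies the worst-case variance, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

\paragraph{Notation:} Write $[n]:=\{1,\ldots,n\}$ and $\V[\cdot]$ for variance. The norm and inner product of $L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L_2^0$ is the subspace of centred variables. For $A\subseteq[n]$, set $W_A:=(W_i)_{i\in A}$, $\F_A:=\sigma(W_A)$ and $P_A:=\E[\,\cdot\mid\F_A]$. Observations take values in standard Borel spaces. The symbols $\E_S$ and $\Prob_S$ refer to a random index set $S$, with the data held fixed. Logarithms are natural.

\section{Theory for Growing Order}\label{sec:order}

This section sets out the sampling scheme, gives the decomposition that replaces the split into generic and collision tuples, and derives a normal approximation from it.

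\subsection{Linked sampling}

Let $\Gamma$ be a graph on $[n]$, whose edges are called links. Let $\Delta$ be its maximum degree and set $D:=\Delta+1$. Two index sets \emph{touch} if they intersect or are joined by a link. The \emph{components} of an index set are those of the subgraph it induces.

\begin{assumption}[Linked sampling]\label{ass:link}
$W_A$ and $W_B$ are independent whenever $A$ and $B$ do not touch.
\end{assumption}

\noindent Thus $\Gamma$ is a dependency graph for the sample, and the marginal laws may differ. By induction, the observations in the different components of any index set are mutually independent. The vertical-link setup of \citet[Section S.1]{Tsyawo26} adds a partition into $M_n$ columns of independent observations, each observation having at most two links in each column. In that case $\Delta\le2M_n$.

Fix $1\le k\le n$ and let $S$ be a uniformly chosen $k$-subset of $[n]$. For a symmetric kernel $\varphi$, write $\varphi_S:=\varphi(W_S)$ and suppose that every $\varphi_S$ is square integrable. Define
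\[
U_{n,k}:=\E_S[\varphi_S],\qquad \zeta:=\E_S\big[\V[\varphi_S]\big],\qquad x:=\frac{6Dk}{n}.
\]
The first is the usual $U$-statistic. The second is the variance of the kernel, averaged over all tuples, including those with collisions.

\subsection{Component decomposition}

For non-empty $A\subseteq[n]$, let $\Pi_A$ be the orthogonal projection onto
\[
\Hs_A:=\{g\in L_2(\F_A):P_{A\setminus C}\,g=0\text{ for every component }C\text{ of }A\}.
\]
Write $A\sqsubseteq S$ if $A$ is a non-empty union of components of $S$, and set
\[
U_A:=\E_S\big[\ind{A\sqsubseteq S}\,\Pi_A\varphi_S\big],\qquad
\zeta_A:=\E_S\big[\ind{A\sqsubseteq S}\,\|\Pi_A\varphi_S\|^2\big].
\]
Without links, the $U_A$ are the classical Hoeffding terms. With links, they need not be orthogonal. The first-order terms are
\[
U_{\{i\}}=\E_S\Big[\ind{i\text{ is an isolated point of }S}\big(\E[\varphi_S\mid W_i]-\E[\varphi_S]\big)\Big].
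\]
Only the anchor $i$ has to be free of collisions. Its co-indices may be linked to one another.

\begin{theorem}[Expansion for every order]\label{thm:expansion}
Suppose Assumption~\ref{ass:link} holds. Then (a) $U_{n,k}-\E[U_{n,k}]=\sum_AU_A$ and $\zeta=\sum_A\zeta_A$; (b) for every $d\ge1$,
\[
\Big\|\sum_{|A|\ge d}U_A\Big\|^2\le x^d\sum_{|A|\ge d}\zeta_A;
\]
(c) in particular, $\V[U_{n,k}]\le x\zeta$ and
$\big\|U_{n,k}-\E[U_{n,k}]-\sum_{i=1}^nU_{\{i\}}\big\|\le x\sqrt\zeta$.
\end{theorem}

\noindent For fixed $k$, part (c) has the remainder rate $M_n/n$ of \citet[Proposition S.1.1]{Tsyawo26}. The bounds behind that proposition grow quadratically in $k$ for the collision terms and exponentially for the degenerate terms. The bound here is linear in $k$, and $x\to0$ throughout the range $k=o(n/D)$. The next example shows that only the constant $6$ can be improved.

\begin{example}[Sharpness]
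Let the sample consist of clusters of size $D$. Every observation in cluster $g$ equals $(g,\xi_g)$, where the $\xi_g$ are independent fair signs. Let $\varphi_S=\xi_1\cdots\xi_d$ if $S$ meets each of the first $d$ clusters, an event of probability $\pi$, and let $\varphi_S=0$ otherwise. Then $\zeta=\pi$, and the left side of part (b) equals $\pi\zeta$. If $D$ and $d$ are fixed and $k/n\to p\le1/D$, then $\pi\to\{1-(1-p)^D\}^d\ge(Dp/2)^d$.
\end{example}

\subsection{Normal approximation}

Let $\sigma^2:=\V[U_{n,k}]$ and $\mu_r:=\E_S\E|\varphi_S-\E[\varphi_S]|^r$, and let $d_W$ denote the Wasserstein distance of order one.

\begin{theorem}[Normal approximation for every order]\label{thm:clt}
Suppose Assumption~\ref{ass:link} holds, $\sigma>0$ and $\mu_4<\infty$. Then, for an absolute constant $K$,
\[
d_W\Big(\frac{U_{n,k}-\E[U_{n,k}]}{\sigma},\,\mathcal N(0,1)\Big)\le K\Big(\frac{Dk}{n}\Big)^2\frac{\mu_4^{3/4}}{\sigma^3}.
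\]
\end{theorem}

\noindent With $\mu_4$ bounded, the statistic is asymptotically normal whenever $\sigma^2/(Dk/n)^{4/3}\to\infty$. If $\sigma^2$ has its largest possible order $Dk/n$, the error is of order $\sqrt{Dk/n}$. The centring is at $\E[U_{n,k}]$. When collisions are frequent, this can differ materially from the mean of the kernel on generic tuples, and that bias requires separate treatment.

\section{Worst-Case Variance}\label{sec:worst}

The preceding bounds depend on the links only through $D$, and they are uninformative once $x\ge1$. This section determines what happens in that range.

\begin{definition}[Hoeffding ratio]
$H_\Gamma(k)$ is the supremum of $\V[U_{n,k}]/\zeta$ over all samples satisfying Assumption~\ref{ass:link} and all symmetric kernels of order $k$ with $0<\zeta<\infty$.
\end{definition}

\noindent Jensen's inequality gives $H_\Gamma(k)\le1$. A value close to one means that, for some sample and kernel, the average over all $\binom nk$ subsamples is almost as variable as the kernel on a single subsample.

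\subsection{General link relations}

Let $\vartheta$ be the maximum of $\sum_{i,j}\Sigma_{ij}$ over positive semidefinite matrices $\Sigma$ of trace one such that $\Sigma_{ij}=0$ for distinct unlinked $i,j$. This is the theta number of \citet{Lovasz79} for the complement of $\Gamma$.

\begin{theorem}[Small sampling fractions]\label{thm:theta}
Let $p:=k/n$. Then (a) $H_\Gamma(k)\le(2\Delta+1)p$; (b) $\vartheta p/(1+\vartheta p)\le H_\Gamma(k)\le\vartheta p+x^2$.
\end{theorem}

\noindent For bounded degrees and any $k=o(n)$, Hoeffding's factor $k/n$ thus becomes $(1+o(1))\vartheta k/n$. A sample mean of Gaussian observations attains it.

\subsection{Clustered sampling and exact \texorpdfstring{$m$}{m}-dependence}

Under clustered sampling, two observations are linked if they belong to the same cluster, and $M$ denotes the largest cluster size. Under exact $m$-dependence, $i$ and $j$ are linked if $0<|i-j|\le m$, and $M:=m+1\le n$. In both cases $M$ is the number of columns used by \citet{Tsyawo26}.

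\begin{theorem}[Exact ratio]\label{thm:exact}
In both designs, for every $1\le k\le n$,
\[
H_\Gamma(k)=1-\binom{n-M}{k}\Big/\binom nk .
\]
\end{theorem}

\noindent The ratio is the probability that a subsample meets a given set of $M$ observations. It reduces to $k/n$ when $M=1$. If $M=o(n)$, $k=o(n)$ and $kM/n\to c$, it tends to $1-e^{-c}$. The two designs therefore agree at every order, and neither has a threshold.

\subsection{Two-way clustering}

Suppose that there are $N$ firms and $N$ markets, with one observation for each of the $n=N^2$ pairs. Two observations are linked if they share a firm or a market, as in \citet{CGM11}. This design fits the vertical-link setup with $M_n=N$: take the cyclic diagonals of the array as columns, so that each observation has exactly two links in every column other than its own.

\begin{theorem}[Discontinuous transition]\label{thm:twoway}
Under two-way clustering, let $N\to\infty$ and $k/N\to c\in(0,\infty)$. Then (a) $H_\Gamma(k)\to1-e^{-c}$ if $c<2\log2$; (b) $H_\Gamma(k)\to1$ if $c>2\log2$.
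\end{theorem}

\noindent By Theorem~\ref{thm:exact}, $1-e^{-c}$ is also the limit under clustering by firm alone. Below the threshold, arbitrary dependence within markets therefore adds nothing to the worst case. At the threshold, the limit jumps from $3/4$ to $1$.

To interpret the constant, view a subsample as a bipartite graph on the firms and markets. A giant component appears at $c=1$, but this has no effect on the limit. At $c=2\log2$, that component covers half of the vertices. From then on, any two components of this size must share a firm or a market, and Assumption~\ref{ass:link} allows all of them to carry the same information.

\begin{remark}
Suppose that the observation for firm $a$ and market $b$ is a function of latent variables $\alpha_a$, $\gamma_b$ and $\varepsilon_{ab}$, all mutually independent. A given latent variable enters $W_S$ with probability at most $h:=1-\binom{n-N}k/\binom nk$. Expanding in the latent variables and applying the Cauchy--Schwarz inequality to each Hoeffding term gives $\V[U_{n,k}]\le h\zeta$ for every $k$. Theorem~\ref{thm:twoway} thus locates the order at which the latent-variable model and the weaker Assumption~\ref{ass:link} cease to give the same guarantee.
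\end{remark}

\subsection{\texorpdfstring{$m$}{m}-dependent random fields}

Fix $m\ge1$, index the sample by $[N]^2$, and link $i$ and $j$ if $0<|i-j|_\infty\le m$. Consider the same link relation on $\mathbb Z^2$, and retain each site independently with probability $p$. Let $p_c(m)$ be the infimum of the $p$ for which an infinite component exists almost surely. Numerically, $p_c(1)$ is about $0.407$.

\begin{theorem}[Percolation transition]\label{thm:field}
For $m$-dependent fields on $[N]^2$, let $N\to\infty$ and $k/n\to p\in(0,1)$. Then (a) $\limsup H_\Gamma(k)<1$ if $p<p_c(m)$; (b) $H_\Gamma(k)\to1$ if $p>p_c(m)$.
\end{theorem}

\noindent For comparison, averaging over half-samples of a $1$-dependent sequence always removes at least a quarter of the variance in the limit, by Theorem~\ref{thm:exact}. For a $1$-dependent field in the plane, it need not remove any.

\section{Conclusion}\label{sec:concl}

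The treatment of clustered and locally dependent data through a common link relation extends to all orders $k=o(n/D)$, provided that tuples are decomposed over their components. For larger orders, clustered samples and $m$-dependent sequences retain an explicit variance guarantee, while two-way clustered arrays and planar fields lose theirs at sharp thresholds. The samples that realise this loss are constructed for the purpose. They mark the limits of what independence of unlinked observations implies, and need not resemble data met in practice. The behaviour exactly at the two thresholds, the value of the subcritical ratio for planar fields, and the threshold for fields in three or more dimensions remain open.

\begin{thebibliography}{99}\small
\bibitem[Aizenman and Barsky(1987)]{AB87} Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.} 108, 489--526.
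\bibitem[Aizenman et al.(1987)]{AKN87} Aizenman, M., Kesten, H. and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Comm. Math. Phys.} 111, 505--531.
\bibitem[Antunovi\'c and Veseli\'c(2008)]{AV08} Antunovi\'c, T. and Veseli\'c, I. (2008). Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. \emph{J. Stat. Phys.} 130, 983--1009.
\bibitem[Bollob\'as et al.(2007)]{BJR07} Bollob\'as, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 3--122.
\bibitem[Burton and Keane(1989)]{BK89} Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121, 501--505.
\bibitem[Cameron et al.(2011)]{CGM11} Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. \emph{J. Bus. Econom. Statist.} 29, 238--249.
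\bibitem[Efron and Stein(1981)]{ES81} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\bibitem[Frees(1989)]{Frees89} Frees, E. W. (1989). Infinite order U-statistics. \emph{Scand. J. Statist.} 16, 29--45.
\bibitem[Grimmett(1999)]{Grimmett99} Grimmett, G. (1999). \emph{Percolation}, 2nd ed. Springer.
\bibitem[Hoeffding(1948)]{Hoeffding48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Ito et al.(1989)]{ISN89} Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. \emph{Electron. Comm. Japan, Part III} 72(9), 56--64.
\bibitem[Janson(2004)]{Janson04} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.
\bibitem[Janson(2023)]{Janson23} Janson, S. (2023). Asymptotic normality for $m$-dependent and constrained $U$-statistics, with applications to pattern matching in random strings and permutations. \emph{Adv. Appl. Probab.} 55, 841--894.
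\bibitem[Koteck\'y and Preiss(1986)]{KP86} Koteck\'y, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 491--498.
\bibitem[Lov\'asz(1979)]{Lovasz79} Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1--7.
\bibitem[Mentch and Hooker(2016)]{MH16} Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.} 17(26), 1--41.
\bibitem[Miglioli and Awan(2025)]{MA25} Miglioli, C. and Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755.
\bibitem[Peng et al.(2019)]{PCM19} Peng, W., Coleman, T. and Mentch, L. (2019). Asymptotic distributions and rates of convergence for random forests via generalized U-statistics. arXiv:1905.10651.
\bibitem[Ritzwoller and Syrgkanis(2024)]{RS24} Ritzwoller, D. M. and Syrgkanis, V. (2024). Order-explicit linearization of high-dimensional $U$-statistics. arXiv:2405.07860.
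\bibitem[Ross(2011)]{Ross11} Ross, N. (2011). Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 210--293.
\bibitem[Sen(1963)]{Sen63} Sen, P. K. (1963). On the properties of U-statistics when the observations are not independent. \emph{Calcutta Statist. Assoc. Bull.} 12, 69--92.
\bibitem[Seymour and Thomas(1993)]{ST93} Seymour, P. D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B} 58, 22--33.
\bibitem[Tsyawo(2026)]{Tsyawo26} Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\bibitem[Wager and Athey(2018)]{WA18} Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.
\bibitem[Zhang et al.(2019)]{ZLWW19} Zhang, R. R., Liu, X., Wang, Y. and Wang, L. (2019). McDiarmid-type inequalities for graph-dependent variables and stability bounds. arXiv:1909.02330.
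\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section~\ref{app:tools} contains the tools that apply to every link relation. Section~\ref{app:order} proves Theorems~\ref{thm:expansion} and~\ref{thm:clt}, and Section~\ref{app:worst} proves Theorems~\ref{thm:theta}--\ref{thm:field}. Assumption~\ref{ass:link} is in force throughout. The set $\bar A$ consists of $A$ and all indices linked to it, so that $|\bar A|\le D|A|$.

\section{Component Machinery}\label{app:tools}

\subsection{Orthogonality and counting}

Write $A\approx B$ if every component of $A$ touches $B$ and every component of $B$ touches $A$.

\begin{lemma}[Component orthogonality]\label{lem:orth}
(a) For every $S\subseteq[n]$, $L_2^0(\F_S)$ is the orthogonal sum of the spaces $\Hs_A$, $A\sqsubseteq S$. (b) $\Hs_A\perp\Hs_B$ unless $A\approx B$.
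\end{lemma}
\begin{proof}
The vectors $W_C$, with $C$ ranging over the components of $S$, are mutually independent. Part (a) is the Hoeffding decomposition for these vectors; see \citet{ES81}. Explicitly, $L_2(\F_S)=\bigotimes_CL_2(\F_C)$, and $\Hs_A$ is the tensor product of $L_2^0(\F_C)$ for $C\subseteq A$ with the constants for the other $C$.

For (b), suppose that a component $C$ of $A$ does not touch $B$. Then $C$ does not touch $(A\setminus C)\cup B$, so $W_C$ is independent of $W_{(A\setminus C)\cup B}$. Hence $P_{(A\setminus C)\cup B}\,g=P_{A\setminus C}\,g=0$ for $g\in\Hs_A$, and $g$ is orthogonal to $L_2(\F_B)$. The other case is symmetric.
\end{proof}

The next estimate is of the kind used in cluster expansions, cf.\ \citet{KP86}.

\begin{lemma}[Component count]\label{lem:count}
Let $z>0$ and $t\ge1$ satisfy $1+zt^\Delta\le t$. In a finite graph of maximum degree at most $\Delta$, fix a vertex set $X$. The sum of $z^{|B|}$ over the sets $B$ all of whose components meet $X$, including $B=\emptyset$, is at most $t^{|X|}$.
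\end{lemma}
\begin{proof}
Use induction on the number of vertices. If $X=\emptyset$, the sum is one. Otherwise pick $v\in X$. If $v\notin B$, every component of $B$ meets $X\setminus\{v\}$. If $v\in B$, every component of $B\setminus\{v\}$ meets $X\setminus\{v\}$ or contains a neighbour of $v$. The induction hypothesis for the graph with $v$ removed bounds the sum by $t^{|X|-1}+zt^{|X|-1+\Delta}\le t^{|X|}$.
\end{proof}

\subsection{Dual form of the Hoeffding ratio}

\begin{lemma}[Duality]\label{lem:dual}
$H_\Gamma(k)=\sup\E_S\|P_Sf\|^2$, where the supremum is over all samples satisfying Assumption~\ref{ass:link} and all $f\in L_2^0$ with $\|f\|=1$.
\end{lemma}
\begin{proof}
Given a kernel with $\sigma>0$, put $f:=(U_{n,k}-\E[U_{n,k}])/\sigma$. Then
\[
\sigma=\E_S\langle\varphi_S-\E[\varphi_S],P_Sf\rangle\le\zeta^{1/2}\big(\E_S\|P_Sf\|^2\big)^{1/2}.
\]
Conversely, given $f$, replace each $W_i$ by $(i,W_i)$, which changes none of the $\sigma$-fields. A symmetric kernel can now read off $S$, so one may take $\varphi_S:=P_Sf$. Then $\zeta=\E_S\|P_Sf\|^2=\langle U_{n,k},f\rangle\le\sigma$. Hence $\sigma^2/\zeta\ge\E_S\|P_Sf\|^2$ whenever the latter is positive.
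\end{proof}

A \emph{Bernoulli$(p)$ set} contains each index independently with probability $p$. Let $H^\circ_\Gamma(p)$ be the supremum in Lemma~\ref{lem:dual} when $S$ is such a set. Both kinds of random set can be realised as initial segments of one uniform ordering of $[n]$, and $\|P_Sf\|$ increases with $S$. Therefore
\begin{equation}\label{eq:compare}
H^\circ_\Gamma(p)-\Prob(\mathrm{Bin}(n,p)>k)\le H_\Gamma(k)\le H^\circ_\Gamma(p)+\Prob(\mathrm{Bin}(n,p)<k).
\end{equation}

\subsection{Small components and touching families}

Let $C_i(L)$ be the component of $L$ that contains $i$, with $C_i(L):=\emptyset$ if $i\notin L$.

\begin{lemma}[Small components]\label{lem:chain}
Let $L$ be a random subset of $[n]$ with any law, and put $\chi:=\max_i\E_L|C_i(L)|$. Then $\E_L\|P_Lf\|^2\le D\chi\|f\|^2$ for all $f\in L_2^0$.
\end{lemma}
\begin{proof}
It suffices to bound the norm of the self-adjoint operator $Q:=\E_L[P_L]$ on $L_2^0$. Take independent copies $L_1,\ldots,L_r$ of $L$. A \emph{chain} is a sequence $(C_1,\ldots,C_r)$ in which $C_j$ is a component of $L_j$ and consecutive members touch. By Lemma~\ref{lem:orth}(a), $P_{L_r}\cdots P_{L_1}$ is the sum of the products $\Pi_{A_r}\cdots\Pi_{A_1}$ over $A_j\sqsubseteq L_j$. By Lemma~\ref{lem:orth}(b), such a product vanishes unless $A_1\approx\cdots\approx A_r$, and in that case a chain exists. Since $P_{L_r}\cdots P_{L_1}$ is a contraction with mean $Q^r$, the norm of $Q^r$ is at most the probability that a chain exists.

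Let $Z_r$ be the sum of $|C_r|$ over all chains of length $r$, so that $Z_1\le n$. The components of $L_{r+1}$ that touch a given set $C$ have total size at most $\sum_{i\in\bar C}|C_i(L_{r+1})|$, whose mean is at most $D\chi|C|$. Thus $\E[Z_{r+1}]\le D\chi\E[Z_r]$, and
\[
\|Q\|^r=\|Q^r\|\le\E[Z_r]\le n(D\chi)^{r-1}.
\]
Take $r$-th roots and let $r\to\infty$.
\end{proof}

The lower bounds use the secret-sharing scheme for general access structures that goes back to \citet{ISN89}. The families to which it is applied are the brambles of graph theory \citep{ST93}.

\begin{lemma}[Touching families]\label{lem:share}
Let $\mathcal B$ be a family of non-empty connected index sets, any two of which touch. Then $H_\Gamma(k)\ge\Prob_S(S\text{ contains a member of }\mathcal B)$. The same holds for $H_\Gamma^\circ(p)$ when $S$ is a Bernoulli$(p)$ set.
\end{lemma}
\begin{proof}
Let $\xi$ be a fair sign. Given $\xi$, and independently for each $X\in\mathcal B$, draw $(y_{X,i})_{i\in X}$ uniformly from the sign vectors with product $\xi$. Any proper subvector consists of independent fair signs, whatever the value of $\xi$. Set $W_i:=(y_{X,i})_{X\ni i}$.

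To check Assumption~\ref{ass:link}, let $A$ and $B$ be sets that do not touch. They cannot both contain a member of $\mathcal B$, so suppose that $B$ contains none. A connected subset of $A\cup B$ lies in $A$ or in $B$. Hence no $X\in\mathcal B$ that meets $B$ is contained in $A\cup B$. The signs
\[
y_{X,i},\qquad X\cap B\ne\emptyset,\quad i\in X\cap(A\cup B),
\]
are therefore independent and fair, conditionally on $\xi$ and on all signs attached to members that miss $B$. The vector $W_B$ consists of the displayed signs with $i\in B$. The vector $W_A$ consists of those with $i\in A$ and of signs attached to members that miss $B$. So $W_A$ and $W_B$ are independent.

If $S$ contains a member of $\mathcal B$, then $P_S\xi=\xi$. Now take $f=\xi$ in Lemma~\ref{lem:dual} or in the definition of $H^\circ_\Gamma(p)$.
\end{proof}

\section{Proofs for Growing Order}\label{app:order}

In this section $p:=k/n$, so that $\Prob_S(A\subseteq S)\le p^{|A|}$ for every $A$.

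\subsection{Proof of Theorem~\ref{thm:expansion}}

\paragraph{Part (a)} Apply Lemma~\ref{lem:orth}(a) to $\varphi_S-\E[\varphi_S]$ and average over $S$.

\paragraph{Part (b)} The sum in question is the average over $S$ of the orthogonal sum $\sum_{A\sqsubseteq S,\,|A|\ge d}\Pi_A\varphi_S$. By Jensen's inequality, its squared norm is at most $\sum_{|A|\ge d}\zeta_A$. This settles the case $x>1$, so assume $x\le1$.

\emph{Step 1 (single terms).} The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:single}
\|U_A\|^2\le\Prob_S(A\sqsubseteq S)\,\zeta_A\le p^{|A|}\zeta_A .
\end{equation}

\emph{Step 2 (weighted count).} Put $t:=1+1/(2D)$, $z:=(t-1)t^{-\Delta}$ and $w:=t^D$. Then $1+zt^\Delta=t$ and $w/z=2Dt^{2D-1}\le2eD$, so $pw\le xz$. If $B\approx A$, every component of $B$ meets $\bar A$. Lemma~\ref{lem:count} therefore yields
\begin{equation}\label{eq:count}
\sum_{B\approx A,\ |B|\ge d}(pw)^{|B|}\le x^d\sum_{B\approx A}z^{|B|}\le x^dt^{|\bar A|}\le x^dw^{|A|}.
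\end{equation}

\emph{Step 3 (Schur test).} By \eqref{eq:single} and the inequality between geometric and arithmetic means,
\[
\|U_A\|\,\|U_B\|\le\tfrac12\zeta_A\,p^{|B|}w^{|B|-|A|}+\tfrac12\zeta_B\,p^{|A|}w^{|A|-|B|}.
\]
Since $U_A\in\Hs_A$, Lemma~\ref{lem:orth}(b) removes the inner products with $A\not\approx B$. The relation $\approx$ is symmetric, so \eqref{eq:count} gives
\[
\Big\|\sum_{|A|\ge d}U_A\Big\|^2\le\sum_{|A|\ge d}\zeta_Aw^{-|A|}\sum_{B\approx A,\ |B|\ge d}(pw)^{|B|}\le x^d\sum_{|A|\ge d}\zeta_A .
\]

\paragraph{Part (c)} Take $d=1$ and $d=2$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Rescale so that $\mu_4=1$. Then $\zeta\le1$, $\mu_3\le1$ and, by Theorem~\ref{thm:expansion}(c), $\sigma^2\le x$. Put $\varepsilon:=x^2/\sigma^3$, so that $x/\sigma\le\varepsilon$ and $x^{3/2}/\sigma^2\le\varepsilon$. The distance to be bounded is at most $2$, so assume $\varepsilon\le1/2$.

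Let $Y:=\sum_iU_{\{i\}}$ and $\tau:=\|Y\|$. Theorem~\ref{thm:expansion}(c) gives $|\sigma-\tau|\le x$. Hence $\tau\ge\sigma/2$ and
\[
\Big\|\frac{U_{n,k}-\E[U_{n,k}]}\sigma-\frac Y\tau\Big\|\le\frac{2x}\sigma\le2\varepsilon .
\]

Fix $S$ and let $I$ be its set of isolated points. Consider the map $g\mapsto(\E[g\mid W_i]-\E[g])_{i\in I}$, with counting measure on $I$. Its norm is at most $1$ on $L_2$, by Bessel's inequality, and at most $2$ on $L_\infty$. By the Riesz--Thorin theorem, its norm on $L_r$ is at most $2$ for every $r\ge2$. Applying H\"older's inequality to the average that defines $U_{\{i\}}$, and then this bound, gives
\[
\sum_i\E|U_{\{i\}}|^r\le p^{r-1}\,\E_S\sum_{i\in I}\E\big|\E[\varphi_S\mid W_i]-\E[\varphi_S]\big|^r\le2^rp^{r-1}\mu_r .
\]

The variables $U_{\{i\}}$ are centred and have dependency graph $\Gamma$. For such variables, \citet[Section 3.2]{Ross11} gives, with an absolute constant $K_0$,
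\[
d_W\big(Y/\tau,\mathcal N(0,1)\big)\le\frac{D^2}{\tau^3}\sum_i\E|U_{\{i\}}|^3+K_0\frac{D^{3/2}}{\tau^2}\Big(\sum_i\E|U_{\{i\}}|^4\Big)^{1/2}.
\]
Since $Dp\le x$, the right side is at most an absolute constant times $x^2/\sigma^3+x^{3/2}/\sigma^2\le2\varepsilon$. The triangle inequality completes the proof. \qed

\section{Proofs for the Worst-Case Variance}\label{app:worst}

\subsection{Proof of Theorem~\ref{thm:theta}}

\paragraph{Part (a)} Assume $(2\Delta+1)p<1$, since otherwise there is nothing to prove. At most $\Delta^{j-1}$ self-avoiding paths with $j$ vertices start at $i$, and each lies in $S$ with probability at most $p^j$. Thus $\E_S|C_i(S)|\le p/(1-\Delta p)$. Lemmata~\ref{lem:dual} and~\ref{lem:chain} give $H_\Gamma(k)\le Dp/(1-\Delta p)$, and $1-\Delta p\ge D/(2\Delta+1)$.

\paragraph{Part (b)} Put $\zeta_1:=\sum_i\zeta_{\{i\}}$. The covariance matrix of the $U_{\{i\}}$ vanishes at distinct unlinked pairs, and its trace is at most $p\zeta_1$ by \eqref{eq:single}. Hence $\|\sum_iU_{\{i\}}\|^2\le\vartheta p\zeta_1$. By Theorem~\ref{thm:expansion}(b),
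\[
\sigma\le\sqrt{\vartheta p\zeta_1}+x\sqrt{\zeta-\zeta_1}\le\sqrt{(\vartheta p+x^2)\zeta}.
\]
For the lower bound, let $W$ be a centred Gaussian vector whose covariance matrix attains $\vartheta$. It satisfies Assumption~\ref{ass:link}. With $\varphi_S=\sum_{i\in S}W_i$, one has $\sigma^2=p^2\vartheta$ and $\zeta=p+p_2(\vartheta-1)$, where $p_2\le p^2$ is the probability that $S$ contains a given pair. Since $\vartheta\ge1$, it follows that $\zeta\le p(1+\vartheta p)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $h$ denote the claimed value. Both designs contain $M$ mutually linked indices. Their singletons form a touching family, so $H_\Gamma(k)\ge h$ by Lemma~\ref{lem:share}.

For the upper bound, list the members of each cluster consecutively. In both designs, linked indices then differ by less than $M$. Let $\partial_i:=P_{[i]}-P_{[i-1]}$ and $J_i:=\{i,\ldots,i+M-1\}\cap[n]$. If $S$ misses $J_i$, then $\varphi_S$ is a function of $W_{[i-1]}$ and of $(W_j)_{j\ge i+M}$, and the latter is independent of $W_{[i]}$. Hence $\partial_i\varphi_S=0$. The Cauchy--Schwarz inequality gives
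\[
\|\partial_iU_{n,k}\|^2\le\Prob_S(S\cap J_i\ne\emptyset)\,\E_S\|\partial_i\varphi_S\|^2\le h\,\E_S\|\partial_i\varphi_S\|^2 .
\]
Martingale differences are orthogonal, so summing over $i$ gives $\sigma^2\le h\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:twoway}}

\paragraph{Bipartite dictionary.} Call the $2N$ firms and markets \emph{vertices}, and regard each observation as an edge. For a vertex set $X$, let $\mathcal G_X$ be generated by the observations with both ends in $X$. The $\sigma-$fields of disjoint vertex sets are mutually independent.

A Bernoulli$(c/N)$ set $S$ is a random bipartite graph. Let $Z$ be the total size of a Galton--Watson tree with Poisson$(c)$ offspring. Then $\beta:=\Prob(Z=\infty)$ is the largest root in $[0,1]$ of $1-\beta=e^{-c\beta}$, so $\beta-1/2$ has the sign of $c-2\log2$. Two standard facts are used; see \citet[Theorem 3.1 and Section 9]{BJR07}.
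\begin{itemize}
\item[(F1)] For each fixed $j\ge1$, the fraction of firms that lie in components with $j$ vertices converges in probability to $\Prob(Z=j)$. The same holds for markets.
\item[(F2)] The largest component has $(2\beta+o_p(1))N$ vertices.
\end{itemize}

The following lemma adapts the spectral proof of the Erd\H{o}s--Ko--Rado theorem in \citet{Lovasz79}.

\begin{lemma}[At most half of the vertices]\label{lem:kneser}
Let $1\le s\le N/2$ be an integer, and let $X$ be uniform among the vertex sets with $a$ firms and $b$ markets, where $a,b\le s$. If $f\in L_2^0$ and $\|f\|=1$, then $\E_X\|\E[f\mid\mathcal G_X]\|^2\le s/N$.
\end{lemma}
\begin{proof}
By monotonicity, take $a=b=s$. Generate $X$ by drawing a uniform perfect matching of firms to markets and then a uniform $s$-subset $Y$ of the $N$ matched pairs. Fix the matching and put $g_Y:=\E[f\mid\mathcal G_X]$, $\bar g:=\E_Y[g_Y]$ and $v:=\E_Y\|g_Y\|^2$.

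Given $Y$, let $Y'$ be a uniform $s$-subset disjoint from it. Then $g_Y$ and $g_{Y'}$ are centred and independent, hence orthogonal. The transition matrix from $Y$ to $Y'$ is the normalised adjacency matrix of a Kneser graph. It is symmetric, with least eigenvalue $-s/(N-s)$ \citep[proof of Theorem 13]{Lovasz79}. Consequently,
\[
0=\E_{Y,Y'}\langle g_Y,g_{Y'}\rangle\ge\|\bar g\|^2-\frac s{N-s}\big(v-\|\bar g\|^2\big),
\]
that is, $\|\bar g\|^2\le vs/N$. Also $v=\langle f,\bar g\rangle\le\|\bar g\|$. Hence $v\le s/N$ for every matching.
\end{proof}

\paragraph{Part (a)} The $N$ observations of one firm are mutually linked. Lemma~\ref{lem:share} gives $H_\Gamma(k)\ge1-\binom{n-N}k/\binom nk\to1-e^{-c}$. For the upper bound, it suffices to show that
\begin{equation}\label{eq:target}
\limsup_{N\to\infty}H_\Gamma^\circ(c/N)\le1-e^{-c}\qquad\text{for every }0<c<2\log2,
\end{equation}
because one can then apply \eqref{eq:compare} with $p=c'/N$ and let $c'\downarrow c$. The idea is to use the vertices left isolated by $S$ to form additional small blocks.

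\emph{Step 1 (component sizes).} Since $\beta<1/2$, there is an integer $R\ge2$ with $\alpha:=\Prob(Z>R)<1/2$. Put $\gamma:=\Prob(2\le Z\le R)$, so that $\alpha+\gamma=1-e^{-c}$. Fix
\[
\alpha'\in(\alpha,1/2),\qquad\rho\in\big(\gamma/(1-\alpha),1\big).
\]
Let $S$ be a Bernoulli$(c/N)$ set, and let $X_0$ consist of the vertices in components with more than $R$ vertices. For $a,b\ge1$ with $a+b\le R$, let $n_{ab}$ count the components of type $(a,b)$, meaning those with $a$ firms and $b$ markets. Call these components \emph{small}, and put $n'_{ab}:=\lceil n_{ab}/\rho\rceil$.

The \emph{profile} of $S$ consists of the $n_{ab}$ and the numbers of firms and markets in $X_0$. Call it \emph{good} if $X_0$ has at most $\alpha'N$ firms and at most $\alpha'N$ markets, and if its complement has at least $\sum a\,n'_{ab}$ firms and at least $\sum b\,n'_{ab}$ markets. By (F1), $X_0$ has $(\alpha+o_p(1))N$ vertices of each kind, and both sums equal $(\gamma/\rho+o_p(1))N$. As $\gamma/\rho<1-\alpha$, the profile is good with probability tending to one.

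\emph{Step 2 (adding blocks).} Condition on a good profile. The law of $S$ is invariant under permutations of firms and of markets. Thus $X_0$ and the vertex sets of the small components form a uniformly distributed system of disjoint sets of the prescribed types. Such a system can be generated in two stages. First draw a uniform system of disjoint sets $X_0,X_1,\ldots,X_J$, where $X_0$ has its prescribed type and $n'_{ab}$ of the others have type $(a,b)$. This is possible because the profile is good. Then retain $X_0$ and, for each type, a uniform choice of $n_{ab}$ of its $n'_{ab}$ sets. Each $X_j$ with $j\ge1$ is retained with probability at most $\rho$.

\emph{Step 3 (Hoeffding decomposition over blocks).} Let $f\in L_2^0$ with $\|f\|=1$. Every edge of $S$ has both ends in one retained set. So $\|P_Sf\|\le\|\E[f\mid\mathcal G]\|$, where $\mathcal G$ is generated by the $\sigma$-fields of the retained sets.

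Fix the first stage. The $\sigma$-fields $\mathcal G_{X_0},\ldots,\mathcal G_{X_J}$ are independent. The conditional expectation of $f$ given all of them therefore has orthogonal Hoeffding terms $f_I$, $\emptyset\ne I\subseteq\{0,\ldots,J\}$, with $\sum_I\|f_I\|^2\le1$ and $f_{\{0\}}=\E[f\mid\mathcal G_{X_0}]$. Moreover, $\E[f\mid\mathcal G]$ is the sum of those $f_I$ for which every set indexed by $I$ is retained. For $I\ne\{0\}$, this has probability at most $\rho$. The average of $\|\E[f\mid\mathcal G]\|^2$ over the second stage is thus at most
\[
\|f_{\{0\}}\|^2+\rho\big(1-\|f_{\{0\}}\|^2\big)=\rho+(1-\rho)\|\E[f\mid\mathcal G_{X_0}]\|^2 .
\]

\emph{Step 4 (assembly).} Average over the first stage, using Lemma~\ref{lem:kneser} with $s=\lfloor\alpha'N\rfloor$, and then over the profile. For large $N$ this gives
\[
\E_S\|P_Sf\|^2\le\rho+(1-\rho)\alpha'+\Prob_S(\text{the profile is not good}).
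\]
The right side depends on neither the sample nor $f$. Let $N\to\infty$, and then let $\alpha'\downarrow\alpha$ and $\rho\downarrow\gamma/(1-\alpha)$. The bound tends to $\alpha+\gamma=1-e^{-c}$, which proves \eqref{eq:target}.

\paragraph{Part (b)} Let $\mathcal B$ consist of the edge sets of the connected bipartite subgraphs with more than $N$ vertices. Each is connected in $\Gamma$. Any two share a vertex, so they touch. Take $c'\in(2\log2,c)$. By (F2), a Bernoulli$(c'/N)$ set contains a member of $\mathcal B$ with probability tending to one. Lemma~\ref{lem:share} and \eqref{eq:compare} give $H_\Gamma(k)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:field}}

\paragraph{Percolation dictionary.} A Bernoulli set in $[N]^2$ is the restriction of site percolation on $\mathbb Z^2$, with links of range $m$. Two standard facts are used.
\begin{itemize}
\item[(P1)] Below $p_c(m)$, the component of the origin has finite expected size \citep{AB87,AV08}.
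\item[(P2)] Above $p_c(m)$, there is almost surely exactly one infinite component \citep{AKN87,BK89}.
\end{itemize}
By \eqref{eq:compare}, applied with a slightly larger or smaller $p$, it suffices to prove both parts for $H^\circ_\Gamma(p)$.

\paragraph{Part (a)} Fix $q\in(p,p_c(m))$. Let $T$ be a Bernoulli$(q)$ set, and obtain $S$ by keeping each point of $T$ independently with probability $p/q$. Let $L$ be the union of the components of $T$ with more than $R$ points. By (P1), $R$ can be chosen, independently of $N$, so that
\[
\max_i\E_L|C_i(L)|=\max_i\E_T\big[|C_i(T)|\,\ind{|C_i(T)|>R}\big]\le\frac1{2D}.
\]
For $f\in L_2^0$ with $\|f\|=1$, Lemma~\ref{lem:chain} then gives $\E_L\|P_Lf\|^2\le1/2$.

Fix $T$. On $L_2(\F_T)=\bigotimes_CL_2(\F_C)$, where $C$ ranges over the components of $T$, the projection $P_S$ acts as $\bigotimes_CP_{S\cap C}$. It therefore maps each $\Hs_A$, $A\sqsubseteq T$, into itself, and it annihilates $\Hs_A$ if $S$ misses a component of $A$. In particular,
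\[
\|P_Sf\|^2=\sum_{A\sqsubseteq T}\|P_S\Pi_Af\|^2 .
\]
If $A\not\subseteq L$, then $A$ has a component with at most $R$ points, which $S$ misses with conditional probability at least $\delta:=(1-p/q)^R$. Hence
\[
\E_S\big[\|P_Sf\|^2\mid T\big]\le\|P_Lf\|^2+(1-\delta)\big(\|P_Tf\|^2-\|P_Lf\|^2\big)\le1-\delta+\delta\|P_Lf\|^2 .
\]
Averaging over $T$ gives $H^\circ_\Gamma(p)\le1-\delta/2$ for every $N$.

\paragraph{Part (b)} The four \emph{strips} of $[N]^2$ are $\{i_1\le m\}$, $\{i_1>N-m\}$, $\{i_2\le m\}$ and $\{i_2>N-m\}$. Let $\mathcal B$ consist of the connected subsets of $[N]^2$ that meet all four.

\emph{Step 1 (members of $\mathcal B$ touch).} Take a path from the left strip to the right strip in one member, and a path from the bottom strip to the top strip in another. Extend each path at both ends by a perpendicular step, of length at most $m$, to the corresponding side of $[0,N+1]^2$. Drawn with straight segments, the extended paths join opposite pairs of sides of this square, so they intersect. An intersection point is within sup-distance $m/2$ of a vertex of each path. The two extended paths thus have vertices at distance at most $m$.

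Suppose that one of these is an added vertex, say $(0,u_2)$, attached to the endpoint $u$ in the left strip. The other vertex $v$ has first coordinate in $[N]$. Then $u_1,v_1\in[m]$ and $|u_2-v_2|\le m$, so $v$ is also within distance $m$ of $u$. Making this replacement on each path where necessary shows that the original paths touch.

\emph{Step 2 ($S$ contains a member of $\mathcal B$).} This step uses the square-root trick, as in \citet[Section 11.3]{Grimmett99}. Fix $\varepsilon>0$. By (P2), there is an $\ell$ such that any box of side at least $\ell$ meets the infinite component with probability at least $1-\varepsilon^4$. For large $N$, let $\Lambda$ be a box of side $\ell$ or $\ell+1$ with the same centre as $[N]^2$. Let $E_j$ be the event that $S$ contains a path from $\Lambda$ to the $j$-th strip.

An infinite path from $\Lambda$ visits a strip before it first leaves $[N]^2$. The events $E_j$ are increasing and equally likely, so Harris's inequality gives
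\[
\Prob_S(E_j^c)^4\le\Prob_S(E_1^c\cap\cdots\cap E_4^c)\le\varepsilon^4 .
\]
Hence all four occur with probability at least $1-4\varepsilon$.

Now translate so that $\Lambda$ is fixed, treating even and odd $N$ separately. Almost surely, for all large $N$, no finite component that meets $\Lambda$ reaches a strip. By (P2), it is also almost surely true, for all large $N$, that the points of $\Lambda$ in the infinite component are connected to one another inside the large square. On these events, the four paths lie in one component of $S$. So $S$ contains a member of $\mathcal B$ with probability at least $1-4\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:share} gives $H^\circ_\Gamma(p)\to1$. \qed

\end{document}
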